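\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.75cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title[Exactness of convex relaxations for elliptic problems]{Exactness of prolonged convex relaxations for\\ variational problems with elliptic constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

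\begin{document}

\begin{abstract}
We prove that the occupation measure relaxation of an elliptic boundary value problem becomes exact once the equation has been differentiated finitely many times. The problem may be a nonlinear system with many solutions, and no convexity is assumed. Precisely, consider a polynomial elliptic problem with a compact solution set on a smooth simply connected domain. There is an order $k$ such that every relaxed occupation measure on $k$-jets that obeys the a priori bounds for solutions is, apart from its top two orders, a mixture of classical solutions. Dually, every strict integral inequality satisfied by the solutions, and every nonexistence statement, can be proved by one integration by parts and sums of squares. This gives semidefinite programs (SDPs) over polynomials in a fixed number of variables whose values increase to the true minimum. Applications include vectorial Ginzburg--Landau energies and steady Navier--Stokes flows. Simple connectivity cannot be dropped, and $k$ must in general grow with the data.
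\end{abstract}

\maketitle

\section{Introduction}

Many questions about elastic bodies, ordered media and steady flows ask for the least value of an integral over the solutions of an elliptic system. We study the quantity
\begin{equation}\label{e:Lstar}
L^*:=\inf_{u\in\U}\int_X l(x,u,\nabla u,\ldots)\dd x ,
\end{equation}
where $X\subset\R^n$ is a bounded domain and $\U$ is the set of solutions $u:\Xb\to\R^m$ of a nonlinear elliptic boundary value problem, possibly subject to further pointwise constraints. The system may be imposed by the physics. It may also be the Euler--Lagrange system of the integral itself, in which case $L^*$ is the global minimum of a variational problem. Any one solution bounds $L^*$ from above. A lower bound is a statement about all solutions, including those that nobody has found.

Two convex methods produce such lower bounds. The first adds a total divergence to the integrand and asks for the result to be pointwise non-negative~\cite{VAP,CBFG}. The second minimizes over measures on the space of values of $(x,u,\nabla u)$ that satisfy the constraints and the divergence theorem~\cite{KHL}. Fantuzzi~\cite{F} showed that the two methods are dual. He left open whether their bounds can be made sharp and, following~\cite{KHL}, asked in his Remark~2 when the feasible measures are just the closed convex hull of those generated by admissible functions.

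The positive answers known to us rely on low dimension, convexity or uniqueness. There is no gap if $n=1$ or $m=1$ and the problem is convex in the gradient~\cite{KR}, if it is jointly convex in $(u,\nabla u)$~\cite{FT,HKKR}, or if the quasiconvex envelope of a stored energy is convex~\cite{HKKS}. There is also none for scalar conservation laws with entropy inequalities~\cite{MWHL}, or for scalar reaction-diffusion equations with a unique solution~\cite{LFFHK}. For nonconvex vectorial problems there are gaps~\cite{FT,KR}. In particular, Korda and R\'ios-Zertuche~\cite{KR} observed that the relaxation admits two-valued functions modelled on the complex square root. One can instead discretize before relaxing~\cite{FF}, but the number of variables then grows as the mesh is refined, and the computed values need not be lower bounds on $L^*$.

This work shows that ellipticity can take the place of all these assumptions. We leave the relaxation as it is and only \emph{prolong} the constraints: we use the derivatives of $u$ up to order $k$ as variables, and impose the differentiated equation and the a priori bounds on them. If $X$ is simply connected, then at some \emph{finite} order $k$ the feasible measures are mixtures of classical solutions (Theorem~\ref{th:exact}). One order serves for all objectives. This answers the question in~\cite{F} for prolonged elliptic problems, in every dimension and codimension. The dual statement (Theorem~\ref{th:cert}) is a Positivstellensatz for boundary value problems. It says that local identities of the kind used by Pohozaev~\cite{Poh} and by Pucci and Serrin~\cite{PS}, combined with a priori bounds, form a complete method of proof.

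It is fairly easy to see that the prolonged relaxations are exact in the limit $k\to\infty$, since analytic continuation excludes branching. The difficulty is that at any finite order there are branched functions, such as $\operatorname{Re}(x_1+ix_2)^{k+1/2}$, that solve an elliptic equation and obey every bound after multiplication by a small constant. To exclude them we prove elliptic estimates \emph{for the relaxed measures themselves}. These show that a nonzero distance from the true solutions, however small, is contradictory.

Several ideas are borrowed. Adding optimality conditions to improve a relaxation is familiar from polynomial optimization~\cite{NDS}. The contrast between the Riemann surface of the square root and analytic vectors goes back to Nelson's work on commuting operators~\cite{Nel}. We also use Lyapunov--Schmidt reduction, the nested-ball proof of analyticity~\cite[\S7.5]{Hor1}, Simon's scaling proof of Schauder estimates~\cite{Sim}, and the parameter trick for analytic regularity~\cite{Ang}.

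Section~\ref{s:relax} sets up the relaxation and Section~\ref{s:exact} states the results. The main proof is in Section~\ref{s:proof}. Section~\ref{s:examples} gives applications and counterexamples, and Section~\ref{s:comments} closes with some comments.

\section{Convex relaxation using higher derivatives}\label{s:relax}

Let $J^k$ be the space of arrays $y=(y_\alpha)_{|\alpha|\le k}$, where $\alpha$ is a multi-index and $y_\alpha\in\R^m$. We write $y^{(j)}$ for the truncation of $y$ to order $j$, $u^{(k)}(x)=(\partial^\alpha u(x))_{|\alpha|\le k}$ for the jet of a function, and $\alpha+i$ for $\alpha$ with its $i$th entry raised by one. A function of $(x,y)$ has \emph{order} $j$ if it depends on $y$ only through $y^{(j)}$. The total derivatives and the total divergence are
\[
D_i=\partial_{x_i}+\sum_\alpha y_{\alpha+i}\cdot\partial_{y_\alpha},\qquad \Div\theta=\sum_iD_i\theta_i .
\]

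\subsection{Admissible functions}

Let $n\ge2$ and let $X=\{\eta>0\}$ be bounded and connected, where $\eta$ is a polynomial with $\nabla\eta\ne0$ on $\{\eta=0\}$. We write $\hat n$ for the outward normal, ${\rm d}\sigma$ for the surface measure, and $d(x)=\dist(x,\partial X)$. The constraints are specified by:
\begin{itemize}
\item a polynomial $g$ of order $2$ with values in $\R^m$;
\item vector-valued polynomials $h=(h^0,h^1)$ of orders $0$ and $1$, whose values over $\partial X$ lie in analytic vector bundles $V^0$ and $V^1$ with ranks adding up to $m$;
\item a set $K\subseteq\Xb\times J^3$ defined by finitely many non-strict polynomial inequalities.
\end{itemize}
For Dirichlet conditions, $h^0=y_0-u_0(x)$ and $h^1$ is absent. The bundles are there only to allow mixed conditions. We set
\[
\U:=\{u\in C^\infty(\Xb;\R^m):\ g(x,u^{(2)})=0\text{ and }(x,u^{(3)})\in K\text{ on }\Xb,\quad h(x,u^{(1)})=0\text{ on }\partial X\}
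\]
and make three assumptions.
\begin{itemize}
\item[(H1)] $X$ is simply connected.
\item[(H2)] $\U$ is compact in $C^\infty(\Xb;\R^m)$. It may be empty.
\item[(H3)] The linearization of $(g,h)$ at each $u\in\U$ is an elliptic boundary value problem.
\end{itemize}
Assumption (H3) has its usual meaning~\cite{ADN}. The matrix $\sum_{|\beta|=2}\xi^\beta\partial_{y_\beta}g$ is invertible for real $\xi\ne0$. Moreover, the principal part of the problem, frozen at any boundary point, has no nonzero solution on the half-space that has a nonzero tangential frequency and decays away from the boundary. The linearization need not be invertible, so bifurcation points and continua of solutions are allowed.

We use two classical consequences of (H3). First, the linearized operator is Fredholm from $H^{s+2}(X)$ to $H^s(X)\times H^{s+3/2}(\partial X;V^0)\times H^{s+1/2}(\partial X;V^1)$ for $s\ge0$. Its $H^2$ solutions with smooth data are smooth and obey the corresponding local estimates up to the boundary (\cite{ADN}, \cite[\S20.1]{Hor3}). Second, a smooth solution of an analytic nonlinear problem with elliptic linearization is analytic on $\Xb$~\cite[\S\S6.7--6.8]{Mor}.

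Write $\Phi(U)=\big(g(\cdot,U^{(2)}),\,h(\cdot,U^{(1)})|_{\partial X}\big)$ for the residual of a function $U$. The following form of the Lyapunov--Schmidt reduction is proved in Appendix~\ref{app}.

\begin{proposition}\label{p:manifold}
Assume {\rm(H2)} and {\rm(H3)}. There exist a finite-dimensional space $E$ of analytic interior and boundary data, and a finite-dimensional analytic manifold of functions $\N\supseteq\U$, such that:
\begin{itemize}
\item[(a)] $\Phi(U)\in E$ for $U\in\N$, and $T_U\N$ consists of all smooth $W$ with $\Phi'(U)W\in E$;
\item[(b)] the map $(x,U)\mapsto U(x)$ is analytic on $\Xb\times\N$.
\end{itemize}
\end{proposition}

By (b) and compactness, there is $R\ge1$ such that the jets of all $u\in\U$ satisfy
\begin{equation}\label{e:bounds}
|y_\alpha|\le R^{|\alpha|+1}|\alpha|!\,.
\end{equation}
From now on $R$ is any fixed number with this property.

\subsection{A convex program over measures on jets}

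For $k\ge3$ define the compact sets
\begin{align*}
\Omega_k&:=\{(x,y)\in\Xb\times J^k:\ (x,y^{(3)})\in K,\ \ D^\alpha g=0\text{ for }|\alpha|\le k-2,\ \text{ \eqref{e:bounds} holds}\},\\
\Gamma_k&:=\{(x,y)\in\partial X\times J^{k-1}:\ h=0,\ \text{ \eqref{e:bounds} holds}\}.
\end{align*}
Let $\M_k$ be the set of pairs of non-negative measures, $\mu$ on $\Omega_k$ and $\nu$ on $\Gamma_k$, such that $\mu$ has mass $|X|$ and
\begin{equation}\label{e:div}
\langle\Div\theta,\mu\rangle+\langle\theta\cdot\nabla\eta,\nu\rangle=0\qquad\text{for all polynomial vector fields $\theta$ of order $k-1$.}
\end{equation}
Each $u\in\U$ generates an element of $\M_k$, namely the images of ${\rm d}x$ and ${\rm d}\sigma/|\nabla\eta|$ under its jet maps. The weight $1/|\nabla\eta|$ keeps~\eqref{e:div} polynomial, as in~\cite[Appendix~A]{F}. Hence, for $l$ continuous and of order at most $k$,
\[
\mathbb P_k:=\inf_{(\mu,\nu)\in\M_k}\langle l,\mu\rangle\le L^*,
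\]
with the convention $\inf\emptyset=+\infty$. This is the relaxation of~\cite{KHL,F} applied to the unknown $u^{(k-1)}$.

\subsection{Optimizing bounds by solving SDPs}

Describe $\Omega_k$ and $\Gamma_k$ by their defining polynomial inequalities, counting each equation as two inequalities and adding a redundant ball constraint. Let $Q(\Omega_k)$ and $Q(\Gamma_k)$ be the sets of combinations of $1$ and these polynomials whose coefficients are sums of squares. Suppose that $l$ is a polynomial, and that $b\in\R$ and a polynomial field $\theta$ of order $k-1$ satisfy
\begin{equation}\label{e:cert}
l+\Div\theta-\frac b{|X|}\in Q(\Omega_k),\qquad\theta\cdot\nabla\eta\in Q(\Gamma_k).
\end{equation}
Integrating against $(\mu,\nu)\in\M_k$ gives $b\le\mathbb P_k$. If $\theta$ and the sums of squares have degree at most $\omega$, then maximizing $b$ subject to~\eqref{e:cert} is an SDP. Its value $\mathbb D_{k,\omega}$ is a lower bound on $L^*$ for every $k$ and $\omega$.

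\section{Exactness}\label{s:exact}

Our main result identifies the feasible set of the relaxation.

\begin{theorem}\label{th:exact}
Assume {\rm(H1)--(H3)}. There is an integer $k_*$ with the following property. For every $k\ge k_*$ and every $(\mu,\nu)\in\M_k$ there is a unique probability measure $\pi$ on $\U$ such that
\[
\langle f,\mu\rangle=\int_\U\int_Xf(x,u^{(k-2)})\dd x\dd\pi(u),\qquad
\langle f,\nu\rangle=\int_\U\int_{\partial X}f(x,u^{(k-2)})\frac{{\rm d}\sigma}{|\nabla\eta|}\dd\pi(u)
\]
for all continuous $f$ of order $k-2$. In particular, $\M_k$ is empty if $\U$ is, and $\mathbb P_k=L^*$ for every continuous $l$ of order $k-2$.
\end{theorem}

Every $\pi$ clearly arises in this way. So the projection of $\M_k$ onto jets of order $k-2$ is precisely the closed convex hull of the occupation and boundary measures of solutions. We postpone the proof and first derive the dual statement.

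\begin{theorem}\label{th:cert}
Assume {\rm(H1)--(H3)}, let $k\ge k_*$, and let $l$ be a polynomial of order $k-2$. For every $b<L^*$ there is a polynomial field $\theta$ satisfying~\eqref{e:cert}. Consequently $\mathbb D_{k,\omega}\uparrow L^*$ as $\omega\to\infty$ with $k$ fixed. Moreover, $\U$ is empty if and only if some $\theta$ satisfies
\[
\Div\theta-1\in Q(\Omega_k),\qquad\theta\cdot\nabla\eta\in Q(\Gamma_k).
\]
\end{theorem}

\begin{proof}
Suppose that no $\theta$ makes both polynomials in~\eqref{e:cert} strictly positive on their sets. These pairs of polynomials then form an affine subspace of $C(\Omega_k)\times C(\Gamma_k)$ that misses the open positive cone. The Hahn--Banach theorem gives non-negative measures $(\mu,\nu)\ne0$ that satisfy~\eqref{e:div} and $\langle l-b/|X|,\mu\rangle\le0$. If $\mu$ vanished, the choice $\theta=\nabla\eta$ would give $\nu=0$. We may therefore normalize so that $(\mu,\nu)\in\M_k$. Then $\mathbb P_k\le b<L^*$, contradicting Theorem~\ref{th:exact}.

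So some $\theta$ makes both polynomials strictly positive. By Putinar's theorem~\cite{Put}, a polynomial that is strictly positive on a basic semialgebraic set whose description includes a ball constraint belongs to the associated set $Q$. This proves~\eqref{e:cert}. For the last claim take $l=0$ and $b=|X|$.
\end{proof}

\section{Proof of exactness}\label{s:proof}

Throughout this section $k=N+2$, $N$ is large, and $(\mu,\nu)\in\M_k$. Constants $C$ may change from line to line, but never depend on $N$, on $(\mu,\nu)$, or on a running order of differentiation $j=|\alpha|$.

\subsection{Lifting paths}

A \emph{lift} of a Lipschitz path $\gamma:[0,1]\to\Xb$ is a Lipschitz curve $(\gamma(t),y(t))$ in $\Xb\times J^N$ that satisfies the contact relations
\begin{equation}\label{e:contact}
\dot y_\alpha=\sum_i\dot\gamma_i\,y_{\alpha+i}\qquad(|\alpha|<N).
\end{equation}
Along a lift, a smooth function $f$ of order $N-1$ has derivative $\sum_i\dot\gamma_iD_if$.

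\begin{lemma}\label{l:lift}
There is a weakly continuous family $(\mu_x)_{x\in\Xb}$ of probability measures on $J^N$ such that the marginals of $\mu$ and $\nu$ on $\Xb\times J^N$ are $\mu_x\dd x$ and $\mu_x\dd\sigma/|\nabla\eta|$. Let $\E_x$ denote integration against $\mu_x$, let $\Sigma=\{(x,y):y\in\supp\mu_x\}$, and let $\partial\Sigma$ be the part of $\Sigma$ over $\partial X$. Then:
\begin{itemize}
\item[(a)] $\partial_i\E_xf=\E_xD_if$ for smooth $f$ of order $N-1$.
\item[(b)] Every path $\gamma$ has a random lift in $\Sigma$ such that $y(t)$ has law $\mu_{\gamma(t)}$ for all $t$. Every point of $\Sigma$ over $\gamma(0)$ is the initial point of some lift in $\Sigma$.
\item[(c)] $\Sigma$ is a compact subset of $\Omega_N$, and $h=0$ on $\partial\Sigma$. If a smooth $f$ of order $N-1$ vanishes on $\partial\Sigma$, so does $\sum_iT_i(x)D_if$ for every smooth vector field $T$ tangent to $\partial X$.
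\end{itemize}
\end{lemma}

\begin{proof}
By density, \eqref{e:div} holds for $C^1$ fields. For smooth $f$ of order $N+1$, let $m_f$ and $n_f$ be the $x$-marginals of $f\mu$ and $f\nu$. Testing with $f$ times a field that depends only on $x$ gives
\[
\nabla m_f=m_{Df}+n_f\nabla\eta\qquad\text{in }\mathcal D'(\R^n).
\]
For $f=1$ this shows that $m_1$ is a function of bounded variation, constant on $X$ and zero outside $\Xb$. So $m_1$ is Lebesgue measure on $X$. For general $f$, the density of $m_f$ therefore has a bounded gradient in $X$ and extends continuously to $\Xb$. Its jump across $\partial X$ shows that $n_f$ has the same density with respect to ${\rm d}\sigma/|\nabla\eta|$. A countable dense set of functions $f$ now yields a weakly continuous family of probability measures on $J^{N+1}$, for which (a) holds up to order $N$. Let $\mu_x$ be its marginal on $J^N$.

It follows that $t\mapsto\mu_{\gamma(t)}$ solves a continuity equation on $J^N$. The velocity is bounded: it is the conditional expectation of $(\sum_i\dot\gamma_iy_{\alpha+i})_{|\alpha|\le N}$ given $y^{(N)}$. The superposition principle~\cite[Theorem~8.2.1]{AGS} states that a weakly continuous solution of such an equation is the family of time marginals of a probability measure on integral curves of the velocity. These curves satisfy~\eqref{e:contact} and have speed at most $C_N|\dot\gamma|$. The support of their law is thus a compact set of lifts, and evaluation at time $t$ maps it onto $\supp\mu_{\gamma(t)}$. This proves (b).

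The bound on the speed also shows that $x\mapsto\supp\mu_x$ is continuous in the Hausdorff metric. Hence $\Sigma$ is compact, and constraints that hold over almost every point of $X$ or $\partial X$ hold over every point. For the last claim in (c), differentiate $f$ along a lift of an integral curve of $T$ in $\partial X$.
\end{proof}

We write $\|f\|_x=(\E_x|f|^2)^{1/2}$. Applying (a) to $|f|^2$ gives, for vector-valued $f$,
\begin{equation}\label{e:kato}
\big|\nabla\|f\|_x\big|\le\|Df\|_x\qquad\text{for a.e. }x.
\end{equation}

The next lemma is where the topology enters. Given a domain $G$ and a base point in it, let $\mathcal P$ be the countable set of polygonal paths in $G$ that start at the base point and whose other vertices are rational.

\begin{lemma}\label{l:cont}
Let $G$ be simply connected. Suppose that for each $\gamma\in\mathcal P$ the functions $f^\gamma_\alpha:[0,1]\to\R^m$ satisfy the contact relations of all orders, with initial values independent of $\gamma$. Suppose also that for each compact $G'\subset G$ there is $\rho>0$ such that
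\[
\sup_{\alpha,t}\rho^{|\alpha|}|f_\alpha^\gamma(t)|/|\alpha|!<\infty\qquad\text{for each $\gamma\in\mathcal P$ contained in $G'$.}
\]
Then there is an analytic function $w$ on $G$ with $f_\alpha^\gamma=\partial^\alpha w\circ\gamma$ for all $\alpha$ and $\gamma$.
\end{lemma}

\begin{proof}
The series $P_t(z)=\sum_\alpha f^\gamma_\alpha(t)(z-\gamma(t))^\alpha/\alpha!$ converges for $\sum_i|z_i-\gamma_i(t)|<\rho$. By the contact relations its derivative in $t$ telescopes to zero. So $P_t$ is the analytic continuation of $P_0$ along $\gamma$. The radii of convergence are bounded below on compact sets, so by approximation $P_0$ continues along every path in $G$. The monodromy theorem gives $w$.
\end{proof}

\begin{lemma}\label{l:approx}
Fix $q$ and $\epsilon>0$. For all sufficiently large $N$, all $(\mu,\nu)\in\M_{N+2}$ and all $(x,y)\in\Sigma$, there is $u\in\U$ with $|y^{(q)}-u^{(q)}(x)|<\epsilon$.
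\end{lemma}

\begin{proof}
Suppose that this fails at points $(x_N,y_N)$ along a sequence $N\to\infty$. By~\eqref{e:bounds}, $q$-jets move at bounded speed along lifts and along solutions. After passing to a subsequence, lifting a short path and halving $\epsilon$, we may therefore assume that $x_N=x_0$ is a fixed point of $X$.

Lift each $\gamma\in\mathcal P$ from $(x_0,y_N)$. A diagonal subsequence converges uniformly in each entry and along each path. Lemma~\ref{l:cont} gives an analytic $u$ on $X$ with $y_N^{(q)}\to u^{(q)}(x_0)$. This function obeys~\eqref{e:bounds}, so it is smooth on $\Xb$, and it satisfies $g=0$ and $(x,u^{(3)})\in K$. Lifting shortest paths to $\partial X$ shows that $|h|\le Cd(x)$ on $\Sigma$, so $u$ also satisfies the boundary conditions. Thus $u\in\U$, a contradiction.
\end{proof}

This proves Theorem~\ref{th:exact} when $\U$ is empty. We assume from now on that it is not.

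\subsection{The defect}

We compare each jet in $\Sigma$ with a nearest element of $\N$. Comparing it with $\U$ would not suffice, because solutions of the linearized problem need not be tangent to $\U$.

Nonzero tangent vectors to $\N$ are analytic on $\Xb$, so they do not vanish to infinite order at any point. By compactness, there is $p\ge2$ such that
\begin{equation}\label{e:immersion}
W\mapsto W^{(p)}(x)\quad\text{is injective on $T_u\N$ for all $x\in\Xb$ and $u\in\U$.}
\end{equation}
Then $p$-jets separate sufficiently close elements of $\U$, uniformly in $x$. The remaining pairs form a compact set, so after increasing $p$ the map $u\mapsto u^{(p)}(x)$ is injective on $\U$ for every $x$. Hence $(x,U)\mapsto(x,U^{(p)}(x))$ embeds a neighbourhood of $\Xb\times\U$ in $\Xb\times\N$.

The tubular neighbourhood theorem, applied in each fibre, now gives a smooth map $\Pi(x,y^{(p)})\in\N$, defined near the $p$-jets of solutions, such that $\Pi(x,V^{(p)}(x))=V$ for $V\in\N$ near $\U$, and
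\begin{equation}\label{e:orth}
y^{(p)}-U^{(p)}(x)\ \perp\ W^{(p)}(x)\qquad\text{for $U=\Pi(x,y^{(p)})$ and all }W\in T_U\N .
\end{equation}
By Lemma~\ref{l:approx}, $\Pi$ is defined near $\Sigma$ when $N$ is large. We regard
\[
U=\Pi(x,y^{(p)}),\qquad e_\alpha=y_\alpha-(\partial^\alpha U)(x),\qquad r=\Phi(U)=(r^X,r^0,r^1)\in E
\]
as functions of $(x,y)$. We give $E$ a Euclidean norm, and extend the boundary data $r^0,r^1$ smoothly to $\Xb$, linearly in $r$.

Fix $q\ge\max\{p+2,M+1\}$, where $M$ is the integer of Lemma~\ref{l:sos} below, and set
\[
\delta^2=|e^{(q-1)}|^2+|r|^2,\qquad\bar\delta^{\,2}=|e^{(q)}|^2+|r|^2,\qquad\Theta=\max_{x\in\Xb}\,d(x)^{1/4}\|\bar\delta\|_x .
\]
Lemma~\ref{l:approx} shows that $\bar\delta$ and $\dist(U,\U)$ tend to zero uniformly on $\Sigma$ as $N\to\infty$. Our aim is to show that $\Theta$ is exactly zero for large $N$.

By Proposition~\ref{p:manifold}(b), for $U$ in a compact neighbourhood of $\U$ and $W\in T_U\N$,
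\begin{equation}\label{e:analytic}
|\partial^\alpha U|\le C^{j+1}j!,\qquad|\partial^\alpha W|\le C^{j+1}j!\,|W|,\qquad|\partial^\alpha r^X|\le C^{j+1}j!\,|r|\qquad(j=|\alpha|),
\end{equation}
where $|W|$ is measured in a fixed metric on $\N$. The smooth function $D_i\Pi$ vanishes at $(x,V^{(p+1)}(x))$ for $V$ near $\U$, so $|D_i\Pi|\le C|e^{(p+1)}|$. Consequently
\begin{equation}\label{e:drift}
|D_iU|+|D_ir|\le C\delta,\qquad|D_ie_\alpha-e_{\alpha+i}|\le C^{j+1}j!\,\delta .
\end{equation}

Let $\hat D_i$ denote the total derivative computed with $U$, and hence $r$, held fixed. Then $\hat D_ie_\alpha=e_{\alpha+i}$. By the fundamental theorem of calculus,
\begin{align}
g(x,y)&=\sum_{|\beta|\le2}A_\beta e_\beta+r^X(x),\label{e:lin}\\
H^\iota:=h^\iota(x,y)-h^\iota(x,U^{(1)}(x))+r^\iota(x)&=\sum_{|\beta|\le\iota}B^\iota_\beta e_\beta+r^\iota(x)\qquad(\iota=0,1).\label{e:linb}
\end{align}
The matrices $A_\beta$ and $B_\beta^\iota$ are polynomials in $(x,y^{(2)},U^{(2)}(x))$. When $e=0$ they are the coefficients of the linearization at $U$. By~\eqref{e:bounds} and~\eqref{e:analytic}, $|\hat D^\tau A_\beta|\le C^{|\tau|+1}|\tau|!$ for $|\tau|\le N-2$. Since $D^\kappa g=0$ on $\Sigma$, the Leibniz rule gives, for $|\kappa|=j-2\le N-2$,
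\begin{equation}\label{e:leibniz}
\sum_{|\beta|=2}A_\beta e_{\kappa+\beta}=-\partial^\kappa r^X-\sum_{\substack{\tau\le\kappa,\ |\beta|\le2\\ \tau\ne0\text{ or }|\beta|<2}}\binom\kappa\tau(\hat D^\tau A_\beta)\,e_{\kappa-\tau+\beta}\qquad\text{on }\Sigma .
\end{equation}

\subsection{Elliptic estimates for relaxed measures}

The Fourier transform is not available on $\Sigma$, so we need a proof of the elliptic estimate that uses only pointwise inequalities and integration by parts. For an array $v=(v_\alpha)_{|\alpha|=M+2}$ with entries $v_\alpha=(v_\alpha^c)_{c\le m}$, call
\begin{equation}\label{e:minor}
v^c_{\alpha+i}\,v^{c'}_{\alpha'+i'}-v^c_{\alpha+i'}\,v^{c'}_{\alpha'+i},\qquad|\alpha|=|\alpha'|=M+1,
\end{equation}
a \emph{minor}. Let $\mathcal C$ be the compact set of principal coefficients $A=(A_\beta)_{|\beta|=2}$ of the linearizations at points of $\Xb\times\U$.

\begin{lemma}\label{l:sos}
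There exist $M\ge0$, $c_0>0$ and linear combinations of minors $\Lambda_A$, depending smoothly on $A$ near $\mathcal C$, such that
\[
\sum_{|\kappa|=M}\Big|\sum_{|\beta|=2}A_\beta v_{\kappa+\beta}\Big|^2+\Lambda_A(v)\ge c_0\sum_{|\alpha|=M+2}|v_\alpha|^2\qquad\text{for all }v.
\]
\end{lemma}

\begin{proof}
Fix $A\in\mathcal C$ and let $A(\xi)=\sum A_\beta\xi^\beta$. For small $c_1>0$ the matrix $F(\xi)=A(\xi)^TA(\xi)-c_1|\xi|^4I$ is positive definite on the unit sphere. By the matrix version of Putinar's theorem~\cite{SH}, any such polynomial matrix equals $S^TS$ on the sphere for some rectangular polynomial matrix $S$.

Since $F$ is even, we may replace $S$ by the matrix obtained by stacking its even part and the products of its odd part with $\xi_1,\ldots,\xi_n$. All entries are then even. Homogenizing them with powers of $|\xi|^2$ gives $|\xi|^{2M}F=S^TS$ on $\R^n$, with $S=\sum_{|\alpha|=M+2}S_\alpha\xi^\alpha$. Thus the quadratic form
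\[
\sum_{|\kappa|=M}\frac{M!}{\kappa!}\Big|\sum_\beta A_\beta v_{\kappa+\beta}\Big|^2-c_1\sum_{|\alpha|=M+2}\frac{(M+2)!}{\alpha!}|v_\alpha|^2-\Big|\sum_\alpha S_\alpha v_\alpha\Big|^2
\]
vanishes whenever $v_\alpha=\xi^\alpha\zeta$ with $\zeta\in\R^m$. Such a form is a linear combination of differences of monomials $v^c_\alpha v^{c'}_{\alpha'}$ having the same $c$, $c'$ and $\alpha+\alpha'$. Two such monomials are connected by successive exchanges of one unit between $\alpha$ and $\alpha'$, and each exchange subtracts a minor. This proves the inequality for the fixed $A$.

Applying the inequality to the shifted arrays $v_{\cdot+i}$ and summing over $i$ gives one for $M+1$. It also persists for nearby $A$ with a smaller constant. A finite cover of $\mathcal C$ and a partition of unity complete the proof.
\end{proof}

\begin{proposition}\label{p:est}
For large $N$ and all $x\in X$,
\begin{equation}\label{e:est}
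\|\delta\|_x\le C\Theta,\qquad\|e_\alpha\|_x\le C^jj!\,\Theta\,d(x)^{q-j-1/4}\quad\text{for }q\le j=|\alpha|\le N-n-1 .
\end{equation}
\end{proposition}

\begin{proof}
By~\eqref{e:kato} and~\eqref{e:drift}, the gradient of $\|\delta\|_x$ is at most $C\Theta d(x)^{-1/4}$. Away from the boundary $\|\delta\|_x\le C\Theta$ by definition. Integrating along normals gives the first bound.

For the second, fix $x_0\in X$ and let $d=d(x_0)$. For $0\le t\le d/4$, let $B_t$ be the ball of radius $d/2+t$ about $x_0$, and put
\[
m_j(t)=\max_{|\alpha|\le j}\Big(\frac1{|B_0|}\int_{B_t}\|e_\alpha\|_x^2\dd x\Big)^{1/2}.
\]
Then $m_q(t)\le m_*:=C\Theta d^{-1/4}$, and the same bound holds for the averages of $\delta$ and $r$.

Let $q<j\le N-1$, and let $\chi$ be a cutoff function equal to one on $B_t$, supported in $B_{t+s}$, with $|\nabla\chi|\le C/s$. Apply Lemma~\ref{l:sos} to $v_\alpha=e_{\kappa_0+\alpha}$, where $|\kappa_0|=j-M-2$. Multiply by $\chi^2$ and integrate against $\mu_x\dd x$.

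Consider one minor in $\Lambda_A$, with coefficient $\varphi$. Both $\varphi$ and $D\varphi$ are bounded. Write the minor as $f_if'_{i'}-f_{i'}f'_i$, where $f$ and $f'$ are components of $e$ of order $j-1$ and subscripts raise the multi-index. By Lemma~\ref{l:lift}(a), the expression
\[
D_i(\chi^2\varphi ff'_{i'})-D_{i'}(\chi^2\varphi ff'_i)
\]
has integral zero. When it is expanded, the terms of order $j+1$ cancel up to the error in~\eqref{e:drift}. It therefore differs from $\chi^2\varphi(f_if'_{i'}-f_{i'}f'_i)$ by at most
\[
C(\chi^2+\chi|\nabla\chi|)\,|f|\,|v|+C^{j+1}j!\,\chi^2\delta\,(|v|+|f|).
\]
By Young's inequality, the terms containing $\chi|v|$ can be absorbed into $c_0\chi^2|v|^2$. The squares in Lemma~\ref{l:sos} are estimated with~\eqref{e:leibniz}, using $\sum_{|\tau|=\ell}\binom\kappa\tau\ell!\le j^\ell$. We obtain
\begin{equation}\label{e:cacc}
m_j(t)\le\frac Cs\,m_{j-1}(t+s)+\sum_{\ell=1}^j(Cj)^\ell m_{j-\ell}(t+s)+(Cj)^jm_* .
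\end{equation}

Now fix $J$ with $q\le J\le N-1$ and take $s=d/(4J)$. With $C\ge1$ as in~\eqref{e:cacc}, we claim that for a sufficiently large constant $C_1$,
\[
m_j((J-j)s)\le(C_1J/d)^{j-q}(CJ)^qm_*\qquad(q\le j\le J).
\]
This holds for $j=q$. In the inductive step, the first term of~\eqref{e:cacc} and the terms with $j-\ell\ge q$ are bounded by the claimed value times a geometric series whose ratio is $O(1/C_1)$. Each of the remaining $q+1$ terms is at most $(CJ)^jm_*$, which is $O(1/C_1)$ times the claimed value because $j>q$ and $d$ is bounded. The claim follows, and so $m_J(0)\le C^JJ!\,d^{q-J}m_*$.

It remains to pass from averages to point values. By~\eqref{e:kato} and~\eqref{e:drift},
\[
\big|\nabla\|e_\alpha\|_x\big|\le\sum_i\|e_{\alpha+i}\|_x+C^{j+1}j!\,\|\delta\|_x .
\]
Apply the scaled Sobolev inequality on $B_0$ a total of $n$ times, lowering the reciprocal of the Lebesgue exponent by $1/(2n)$ at each step. This leads from $L^2$ to $L^\infty$. Each step uses one more order of $e$ together with a factor $d$, and $(j+n)!\le C^jj!$. The result is~\eqref{e:est} at $x_0$.
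\end{proof}

We also need estimates that record the boundary conditions. The function $H^\iota$ in~\eqref{e:linb} vanishes on $\partial\Sigma$ and satisfies $|DH^\iota|\le C\delta$. More generally, choose fields $T_1,\ldots,T_{q-1-\iota}$ among the tangential fields $\partial_i\eta\,\hat D_{i'}-\partial_{i'}\eta\,\hat D_i$, and let
\[
\psi=T_1\cdots T_{q-1-\iota}H^\iota .
\]
This too vanishes on $\partial\Sigma$. For the term $h^\iota(x,y)$ this follows from Lemma~\ref{l:lift}(c), and the other two terms of $H^\iota$ cancel identically on $\partial X$. Moreover, $\psi$ is a linear combination of $r$ and of the $e_\alpha$ with $|\alpha|\le q-1$, whose coefficients and their total derivatives are bounded. If $\psi_\alpha$ denotes the coefficient of $e_\alpha$, then~\eqref{e:drift} gives
\begin{equation}\label{e:psi}
\Big|D_i\psi-\sum_{|\alpha|=q-1}\psi_\alpha e_{\alpha+i}\Big|\le C\delta .
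\end{equation}
Integrating~\eqref{e:kato} from the boundary, we find
\begin{equation}\label{e:bdry}
\|H^\iota\|_x\le C\Theta\,d(x),\qquad\|\psi\|_x\le C\Theta\,d(x)^{3/4}.
\end{equation}

\subsection{Vanishing of the defect}

The estimates~\eqref{e:est} and~\eqref{e:bdry} are all proportional to $\Theta$. This allows us to divide by the defect, however small it is.

\begin{proposition}\label{p:zero}
If $N$ is sufficiently large, then $\Theta=0$ for every $(\mu,\nu)\in\M_{N+2}$.
\end{proposition}

\begin{proof}
Suppose that $\Theta>0$ along a sequence $N\to\infty$. The maximum defining $\Theta$ is attained at some $x_N\in X$, and we may assume that $x_N\to x_*$. Put $d_N=d(x_N)$. We define a length scale $\lambda$ and a simply connected domain $G$, with base point $0$, as follows:
\begin{itemize}
\item \emph{interior case}, $x_*\in X$: $\lambda=1$ and $G=X-x_*$;
\item \emph{boundary case}, $x_*\in\partial X$: $\lambda=d_N$ and $G=\{z:z\cdot\hat n(x_*)<1\}$.
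\end{itemize}

\emph{Step 1: normalization.} For each $\gamma\in\mathcal P$, the path $x(t)=x_N+\lambda\gamma(t)$ lies in $X$ once $N$ is large. Take random lifts of these paths that share one initial jet, of law $\mu_{x_N}$, and are conditionally independent given that jet. Let $U_0$, $r_0$ and $\varepsilon$ be the initial values of $U$, $r$ and $\bar\delta$. Let $\Q$ be the probability with density $\varepsilon^2/\|\bar\delta\|_{x_N}^2$ relative to the law of the lifts. Then $\varepsilon>0$ almost surely under $\Q$. For any function $F$ on $\Sigma$,
\begin{equation}\label{e:tilt}
\big\|F(x(t),y(t))/\varepsilon\big\|_{L^2(\Q)}\le\frac{\|F\|_{x(t)}}{\|\bar\delta\|_{x_N}}=\frac{d_N^{1/4}}\Theta\|F\|_{x(t)} .
\end{equation}
Along each lift define
\[
w_\alpha(t)=y_\alpha(t)-(\partial^\alpha U_0)(x(t)),\qquad f_\alpha^\gamma=\lambda^{|\alpha|-q}w_\alpha/\varepsilon .
\]
The $f^\gamma_\alpha$ satisfy the contact relations along $\gamma$ exactly. Let $Z$ be the length of the curve traced by $U$ in $\N$, and $|\gamma|$ the length of $\gamma$. By~\eqref{e:analytic}, \eqref{e:drift}, \eqref{e:est} and~\eqref{e:tilt},
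\begin{equation}\label{e:Z}
|w_\alpha-e_\alpha|\le C^{j+1}j!\,Z,\qquad\|Z/\varepsilon\|_{L^2(\Q)}\le C\lambda|\gamma| .
\end{equation}
Therefore, for $q\le j=|\alpha|\le N-n-1$,
\begin{equation}\label{e:f}
\|f_\alpha^\gamma(t)\|_{L^2(\Q)}\le C^jj!\,\Big[\big(d(x(t))/\lambda\big)^{q-j-1/4}+\lambda|\gamma|\Big].
\end{equation}
Here $d(x(t))/\lambda\to\dist(\gamma(t),\partial G)$ uniformly in $t$. In the interior case, the entries with $|\alpha|<q$ have norm at most $C(1+|\gamma|)$. In the boundary case we redefine these entries by integrating the contact relations from zero initial values.

\emph{Step 2: passage to the limit.} Each $f_\alpha^\gamma$ is bounded in $L^2(\Q;H^1(0,1))$ as $N\to\infty$, so its laws are tight on $C[0,1]$. Along a subsequence, the countable family of all $f_\alpha^\gamma$ converges in law, jointly with $U_0$ and $r_0/\varepsilon$. Denote the limits of the last two by $u\in\U$ and $\hat r\in E$, and write $\E$ for expectation under the limiting law.

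By~\eqref{e:f}, the contact relations and Fatou's lemma, the limits satisfy
\[
\E\sum_\alpha\rho^{|\alpha|}\sup_t|f_\alpha^\gamma(t)|/|\alpha|!<\infty ,
\]
where $\rho>0$ depends only on the distance from $\gamma$ to $\partial G$. So Lemma~\ref{l:cont} applies almost surely, and gives a random analytic function $w$ on $G$. Bounds on second moments at the endpoints of paths pass to $w$ at rational points. They extend to all points of $G$ by continuity and Fatou's lemma.

\emph{Step 3: the boundary case.} Let $\mathcal A$ and $\mathcal B^\iota$ be the principal parts of the linearization at $u$, frozen at $x_*$. In $L^2(\Q)$ we have $\delta/\varepsilon\to0$ by~\eqref{e:est} and~\eqref{e:tilt}, and $e_\alpha/\varepsilon-f^\gamma_\alpha\to0$ for $|\alpha|=q$ by~\eqref{e:Z}. Since $\bar\delta/\varepsilon=1$ at the initial point, we obtain
\begin{equation}\label{e:half}
|\nabla^qw(0)|=1\ \text{ a.s.},\qquad\E|\nabla^qw(z)|^2\le C\dist(z,\partial G)^{-1/2},
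\end{equation}
where $\nabla^qw=(\partial^\alpha w)_{|\alpha|=q}$. In particular, $w$ almost surely belongs to $H^q$ of every half-ball centred on $\partial G$.

For $j=q$ the right side of~\eqref{e:leibniz} is at most $C\delta$. Along each lift, $x(t)\to x_*$ and $e^{(q)}$ and $Z$ tend to zero uniformly, so the coefficients converge to those of $\mathcal A$. Hence all derivatives of $\mathcal Aw$ of order $q-2$ vanish, and $\mathcal Aw$ is a polynomial of degree less than $q$.

Next take one of the finitely many functions $\psi$. By~\eqref{e:bdry} and~\eqref{e:tilt},
\[
\|\psi/(\lambda\varepsilon)\|_{L^2(\Q)}\le C\big(d(x(t))/\lambda\big)^{3/4}.
\]
After passing to a further subsequence, the initial value of $\psi/(\lambda\varepsilon)$ converges in law jointly with the other variables. By~\eqref{e:psi}, its increment along $\gamma$ converges to the increment of $\partial_T\mathcal B^\iota w$. Here $\partial_T$ is the product of the derivatives in the directions $T_1(x_*),\ldots,T_{q-1-\iota}(x_*)$. So for some random constant $c$,
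\[
\E\,|c+\partial_T\mathcal B^\iota w(z)|^2\le C\dist(z,\partial G)^{3/2}.
\]
It follows that $\partial_T\mathcal B^\iota w$ almost surely has a constant trace on $\partial G$. The available directions span the tangent plane, so the trace of $\mathcal B^\iota w$ is also a polynomial of degree less than $q$.

Let $G_\varrho$ be the half-ball of radius $\varrho$ in $G$ centred at $\hat n(x_*)$. We claim that
\begin{equation}\label{e:liouville}
\sup_{G_{\varrho/2}}|\nabla^qw|^2\le\frac{C_u}{|G_\varrho|}\int_{G_\varrho}|\nabla^qw|^2 .
\end{equation}
By scaling we may take $\varrho=1$. Subtract from $w$ a polynomial of degree less than $q$ so that Poincar\'e's inequality gives $\|w\|_{H^q(G_1)}\le C\|\nabla^qw\|_{L^2(G_1)}$. The data $\mathcal Aw$ and $\mathcal B^\iota w|_{\partial G}$ still lie in fixed finite-dimensional spaces, so all their norms are controlled by $\|w\|_{H^q(G_1)}$. The local elliptic estimate now bounds $w$ in $H^{q+n}(G_{1/2})$, which proves~\eqref{e:liouville}.

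By~\eqref{e:half}, the average of $|\nabla^qw|^2$ over $G_\varrho$ has expectation at most $C\varrho^{-1/2}$. Its lower limit as $\varrho\to\infty$ is therefore zero almost surely. Then~\eqref{e:liouville} gives $\nabla^qw(0)=0$, contradicting~\eqref{e:half}.

\emph{Step 4: the interior case.} Translate $w$ back to $X$. Every rational point of $G$ is reached by a path in $\mathcal P$ of uniformly bounded length, so
\begin{equation}\label{e:norm}
|w^{(q)}(x_*)|^2+|\hat r|^2=1\ \text{ a.s.},\qquad\E|w^{(q)}(x)|^2\le Cd(x)^{-1/2}.
\end{equation}
In particular, $w\in H^q(X)$ almost surely.

Identities~\eqref{e:lin} and~\eqref{e:linb} remain true with $(U,r,e)$ replaced by $(U_0,r_0,(w_\alpha))$. Since $\bar\delta$ and $Z$ tend to zero uniformly, their coefficients converge to those of the linearization at $u$. Dividing the first identity by $\varepsilon$ shows that the interior component of $\Phi'(u)w+\hat r$ vanishes.

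For the boundary components, note that $h^\iota(x,V^{(1)}(x))-\Phi(V)^\iota(x)$ is smooth in $(x,V)\in\Xb\times\N$ and vanishes for $x\in\partial X$. Replacing $U$ by $U_0$ therefore changes $H^\iota$ by at most $Cd(x)Z$. Together with~\eqref{e:bdry} and~\eqref{e:Z}, this gives
\[
\E\,\Big|\sum_{|\beta|\le\iota}\partial_{y_\beta}h^\iota(x,u^{(1)}(x))\,\partial^\beta w(x)+\hat r^\iota(x)\Big|^2\le Cd(x)^2 .
\]
The expression inside the norm thus has zero trace almost surely. We conclude that $\Phi'(u)w=-\hat r\in E$. By elliptic regularity $w$ is smooth, so $w\in T_u\N$ by Proposition~\ref{p:manifold}(a).

On the other hand, \eqref{e:orth} at the initial point passes to the limit. It says that $w^{(p)}(x_*)$ is orthogonal to the $p$-jet at $x_*$ of every element of $T_u\N$, including $w$ itself. So $w^{(p)}(x_*)=0$. Then $w=0$ by~\eqref{e:immersion}, and $\hat r=-\Phi'(u)w=0$. This contradicts~\eqref{e:norm}.
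\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
For large $N$, Proposition~\ref{p:zero} and continuity give $\bar\delta=0$ on $\Sigma$. By~\eqref{e:drift}, $U$ is constant along every lift in $\Sigma$, and $D_ie_\alpha=e_{\alpha+i}$ on $\Sigma$. Differentiating along lifts of coordinate segments, we find by induction that $e_\alpha=0$ for all $|\alpha|\le N$. Thus $y=U^{(N)}(x)$ at each point of $\Sigma$.

Lifting paths from such a point shows that the whole graph of $U^{(N)}$ lies in $\Sigma$, so $U\in\U$. Random lifts show that the law $\pi$ of $U$ under $\mu_x$ does not depend on $x$. Hence $\mu_x$ is the image of $\pi$ under $u\mapsto u^{(N)}(x)$ for every $x$, and Lemma~\ref{l:lift} gives the stated formulas. This map is injective on $\U$, so $\pi$ is unique.
\end{proof}

\section{Applications and counterexamples}\label{s:examples}

\subsection{Global minimization}

The Euler--Lagrange equations are redundant constraints in a variational problem with a smooth minimizer. Once prolonged, they remove the relaxation gap.

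\begin{corollary}\label{c:min}
Let $X$ be simply connected, and let $l(x,u,\nabla u)$ and $u_0(x)$ be polynomials. Suppose that the minimum of $\int_Xl\dd x$ over Lipschitz maps equal to $u_0$ on $\partial X$ is attained at a smooth map $u_*$. Let $K$ be compact and contain the $3$-jets of $u_*$, and suppose that $l$ satisfies the strict Legendre--Hadamard condition on $K$. Take $g$ to be the Euler--Lagrange operator. Then, for $k\ge k_*$, $\mathbb P_k$ is the global minimum and $\mathbb D_{k,\omega}$ increases to it. The measure $\pi$ associated with any optimal $(\mu,\nu)$ is concentrated on global minimizers.
\end{corollary}

\begin{proof}
The Dirichlet problem for a strongly elliptic system satisfies (H3). The set $\U$ is bounded in $C^3$, so Schauder estimates for the differentiated system~\cite{ADN} bound it in every $C^s$. It is closed, so (H2) holds. Since $u_*\in\U$, the value $L^*$ is the global minimum, and Theorems~\ref{th:exact} and~\ref{th:cert} apply.
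\end{proof}

For example, all the hypotheses on $l$ hold for the Ginzburg--Landau integrand $\frac12|\nabla u|^2+\frac1{4\epsilon^2}(1-|u|^2)^2$, for all $m$, $n$ and $\epsilon>0$, with $K$ any sufficiently large ball. No uniqueness or nondegeneracy of the minimizer is needed.

\subsection{Steady Navier--Stokes flows}

Constraints that are not of the form considered so far are covered whenever they imply an elliptic problem. Let $n\in\{2,3\}$, let $X$ be simply connected, and let $f$ be a polynomial force of any size. Consider
\[
-\Delta v+(v\cdot\nabla)v+\nabla P=f,\qquad\nabla\cdot v=0,\qquad v|_{\partial X}=0 .
\]
The solutions are smooth, and they form a compact set in $C^\infty(\Xb)$ modulo constant pressures~\cite[Chapter~II]{Tem}. Take $u=(v,F,P)$ with $F=\nabla v$, and define
\[
g_1=\big(\nabla v-F,\ \ \partial_{i'}F_{ci}-\partial_iF_{ci'},\ \ \nabla\tr F,\ \ \nabla\cdot F-\nabla P-Fv+f\big).
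\]
Let $K$ impose $g_1=0$, $\tr F=0$, and a bound on $|P|$ so large that no velocity field is excluded. Write $A_1(\partial)$ for the principal part of $g_1$, which has constant coefficients. Let $\mathsf P(x)$ be the orthogonal projection onto $v$ and the tangential part of $F$. We append the redundant equations
\[
g=A_1(D)^Tg_1,\qquad h^0=|\nabla\eta|^2\,\mathsf Pu,\qquad h^1=|\nabla\eta|^2(I-\mathsf P)A_1(\nabla\eta)^Tg_1 .
\]
Then $\U$ is the set of steady flows, and (H2) holds.

To check (H3), suppose that $A_1(\xi)u=0$ with $\xi\ne0$. Then $v=0$ and $F=a\otimes\xi$, with $a\cdot\xi=0$ and $|\xi|^2a=P\xi$. Hence $u=0$, and the symbol $A_1(\xi)^TA_1(\xi)$ is invertible.

Next, take a decaying half-space solution of the frozen problem with tangential frequency $\xi\neq0$. Integration by parts gives $A_1(\partial)u=0$. So $v=0$ and $F=\nabla\varphi$, where $\varphi=F\xi/(i|\xi|^2)$ vanishes on the boundary. The pair $(\varphi,P)$ solves the homogeneous Stokes system, and its energy identity gives $u=0$.

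Theorems~\ref{th:exact} and~\ref{th:cert} therefore apply. In particular, SDPs of one fixed order $k$ give sharp upper and lower bounds on the dissipation $\int_X|\nabla v|^2\dd x$ over all steady states, stable or not.

\subsection{Necessity of the assumptions}

The obstructions already appear for the scalar linear problem
\begin{equation}\label{e:helm}
\Delta u+\lambda^2u=0,\qquad u|_{\partial X}=0,\qquad|u|\le1,
\end{equation}
which satisfies (H2) and (H3). The examples below adapt the multivalued construction of~\cite{KR}.

\begin{proposition}\label{p:sharp}
\begin{itemize}
\item[(a)] If $X$ has a connected finite cover with more than one sheet, then for some $\lambda$ the conclusion of Theorem~\ref{th:exact} fails for~\eqref{e:helm} at every sufficiently large order. In particular, a planar domain satisfies the theorem for all data if and only if it is simply connected.
\item[(b)] On the unit disk, if $\lambda$ is the first positive zero of the Bessel function $J_{k+1/2}$, then the conclusion fails for~\eqref{e:helm} at order $k$.
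\end{itemize}
\end{proposition}

\begin{proof}
(a) Functions pulled back from $X$ are not dense in $L^2$ of the cover. So the cover has a Dirichlet eigenfunction $\phi$ that is not a pullback; let $\lambda^2$ be its eigenvalue. Given $k$, the occupation and boundary measures of a small multiple of $\phi$, averaged over the sheets, belong to $\M_k$.

Fix a point of the cover. The eigenfunctions on $X$ whose pullbacks share the $j$-jet of $\phi$ there form a decreasing sequence of finite-dimensional affine spaces. By analyticity their intersection is empty, so one of them is empty. For large $k$, the support of the measure thus contains a $(k-2)$-jet that belongs to no solution. Finally, every multiply connected planar domain has a connected double cover.

(b) In polar coordinates $(\varrho,\vartheta)$, let $\phi=J_{k+1/2}(\lambda\varrho)\cos((k+\frac12)\vartheta)$. This solves the equation and the boundary condition on the double cover of the punctured disk, and its derivatives up to order $k$ are bounded. The puncture contributes no flux to~\eqref{e:div}, so a small multiple of $\phi$ again gives an element of $\M_k$.

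For this element, $\E_xy_0^2$ is a positive multiple of $\phi^2$. Its leading term at the origin is proportional to $\varrho^{2k+1}(1+\cos(2k+1)\vartheta)$, so it is not smooth. For a mixture of solutions, $\E_xy_0^2$ would be smooth by (H2).
\end{proof}

The zero in (b) is asymptotic to $k$, so along this sequence $k_*$ grows at least linearly with the wavenumber.

\begin{remark}
The bounds~\eqref{e:bounds} and interior ellipticity do not suffice for Theorem~\ref{th:exact}. Consider the harmonic functions on the disk that obey~\eqref{e:bounds}, with no boundary condition. The argument in (b), applied to $\operatorname{Re}(x_1+ix_2)^{k+1/2}$, shows that the relaxation of this class is inexact at every order.
\end{remark}

\section{Further comments}\label{s:comments}

For elliptic constraints on a simply connected domain, the gap in the relaxations of~\cite{KHL,F} is caused only by truncating the order of differentiation, and it disappears at a finite order. All the constraints used to remove it are local.

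Integral constraints, which by themselves can cause a gap~\cite{KR}, fit in the same framework. If $f$ is a polynomial of order one, then $\int_Xf\dd x=0$ holds exactly when the Neumann problem $\Delta v=f$, $\nabla\eta\cdot\nabla v=0$ is solvable. Appending this problem and a sufficiently large bound on $|v|$ preserves (H2) and (H3).

Our results have three limitations. First, $k_*$ is obtained by compactness. Every $\mathbb D_{k,\omega}$ is a valid lower bound, so one need not know $k_*$ to use the method, but an explicit estimate would be valuable. Proposition~\ref{p:sharp}(b) shows how large such an estimate must be. Second, the relaxation takes the constant $R$ in~\eqref{e:bounds} as an input. We have not shown that these bounds can be replaced by arbitrary ones. Third, the proof uses analyticity up to the boundary. It does not cover domains with corners, singular minimizers, or minimizing sequences that develop microstructure.

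\appendix
\section{Analyticity of the reduced manifold}\label{app}

\begin{proof}[Proof of Proposition~\ref{p:manifold}]
Fix an integer $s>n/2+2$. Then $\Phi$ is a polynomial map from $H^{s+2}(X)$ to
\[
\mathcal Y=H^s(X)\times H^{s+3/2}(\partial X;V^0)\times H^{s+1/2}(\partial X;V^1),
\]
and $\Phi'(u)$ is Fredholm for $u\in\U$. Analytic data are dense in $\mathcal Y$ and $\U$ is compact. So there is a finite-dimensional space $E$ of analytic data such that $E+\operatorname{ran}\Phi'(U)=\mathcal Y$ for all $U$ in a neighbourhood $\mathcal O$ of $\U$. Shrink $\mathcal O$ so that the linearization is elliptic throughout it.

By the implicit function theorem, $\N=\{U\in\mathcal O:\Phi(U)\in E\}$ is a finite-dimensional analytic manifold with $T_U\N=\Phi'(U)^{-1}E$. By elliptic regularity its elements and tangent vectors are smooth, and each element is analytic on $\Xb$. This proves (a). It remains to prove joint analyticity for a local parametrization $a\mapsto U_a$ near $a=0$.

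Let $T_j$ run over the vector fields $\eta\,\partial_i$ and $\partial_i\eta\,\partial_{i'}-\partial_{i'}\eta\,\partial_i$, and let $\phi_t$ be the time-one flow of $\sum_jt_jT_j$. These maps are analytic diffeomorphisms of $\Xb$ and depend analytically on $t$. The function $v=U_a\circ\phi_t$ solves the equations $\Phi(U)=\Phi(U_a)$, rewritten in the coordinates given by $\phi_t$. It also satisfies
\[
\int_Xv\cdot(\zeta\circ\phi_t)\det\nabla\phi_t\dd x=\int_XU_a\cdot\zeta\dd x ,
\]
where $\zeta$ runs over finitely many polynomials chosen to separate the elements of $\ker\Phi'(U_0)$.

Regard the boundary equations as taking values in the Euclidean spaces that contain the fibres of $V^0$ and $V^1$. Together, these conditions form an equation $\mathcal F(a,t,v)=0$, where $\mathcal F$ is an analytic map between Hilbert spaces. Its derivative in $v$ at $(0,0,U_0)$ is injective with closed range. Compose $\mathcal F$ with a left inverse of this derivative. The implicit function theorem then shows that the continuous map $(a,t)\mapsto U_a\circ\phi_t\in H^{s+2}(X)$ is analytic.

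For fixed $x$, the values of $U_a$ and $\nabla U_a$ at $\phi_t(x)$ are therefore analytic in $(a,t)$. The map $t\mapsto\phi_t(x)$ is a submersion into $X$ if $x\in X$, and into $\partial X$ if $x\in\partial X$. So $U_a(x)$ is jointly analytic for $x\in X$, and the Cauchy data of $U_a$ are jointly analytic on $\partial X$.

The boundary is noncharacteristic, so near $U_0$ the equation can be solved for the second normal derivative. The Cauchy--Kovalevskaya theorem with parameter $a$ gives a jointly analytic solution with these Cauchy data near each boundary point. It has the same Taylor series at that point as the analytic function $U_a$, so the two coincide nearby. This proves (b).
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADN} S.~Agmon, A.~Douglis and L.~Nirenberg, \emph{Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II}, Comm. Pure Appl. Math. 17 (1964), 35--92.

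\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e, \emph{Gradient flows in metric spaces and in the space of probability measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem{Ang} S.~B.~Angenent, \emph{Nonlinear analytic semiflows}, Proc. Roy. Soc. Edinburgh A 115 (1990), 91--107.

\bibitem{CBFG} A.~Chernyavsky, J.~J.~Bramburger, G.~Fantuzzi and D.~Goluskin, \emph{Convex relaxations of integral variational problems: pointwise dual relaxation and sum-of-squares optimization}, SIAM J. Optim. 33 (2023), 481--512.

\bibitem{F} G.~Fantuzzi, \emph{Duality of convex relaxations for constrained variational problems}, arXiv:1906.12136 (2019).

\bibitem{FF} G.~Fantuzzi and F.~Fuentes, \emph{Global minimization of polynomial integral functionals}, arXiv:2305.18801 (2023).

\bibitem{FT} G.~Fantuzzi and I.~Tobasco, \emph{Sharpness and non-sharpness of occupation measure bounds for integral variational problems}, arXiv:2207.13570 (2022).

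\bibitem{HKKR} D.~Henrion, M.~Korda, M.~Kru\v{z}\'ik and R.~R\'ios-Zertuche, \emph{Occupation measure relaxations in variational problems: the role of convexity}, arXiv:2303.02434 (2023).

\bibitem{HKKS} D.~Henrion, M.~Korda, M.~Kru\v{z}\'ik and K.~Sehnalov\'a, \emph{Semidefinite relaxations for nonlinear elasticity with energies convex in the Cauchy--Green strain tensor}, arXiv:2604.13566 (2026).

\bibitem{Hor1} L.~H\"ormander, \emph{Linear partial differential operators}, Springer, 1963.

\bibitem{Hor3} L.~H\"ormander, \emph{The analysis of linear partial differential operators III}, Springer, 1985.

\bibitem{KHL} M.~Korda, D.~Henrion and J.~B.~Lasserre, \emph{Moments and convex optimization for analysis and control of nonlinear partial differential equations}, arXiv:1804.07565 (2018).

\bibitem{KR} M.~Korda and R.~R\'ios-Zertuche, \emph{The gap between a variational problem and its occupation measure relaxation}, arXiv:2205.14132 (2022).

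\bibitem{LFFHK} C.~Lebarb\'e, \'E.~Flayac, M.~Fourni\'e, D.~Henrion and M.~Korda, \emph{Concentration of measure-valued solutions for semilinear parabolic equations}, arXiv:2605.23678 (2026).

\bibitem{MWHL} S.~Marx, T.~Weisser, D.~Henrion and J.~B.~Lasserre, \emph{A moment approach for entropy solutions to nonlinear hyperbolic PDEs}, arXiv:1807.02306 (2018).

\bibitem{Mor} C.~B.~Morrey, Jr., \emph{Multiple integrals in the calculus of variations}, Springer, 1966.

\bibitem{Nel} E.~Nelson, \emph{Analytic vectors}, Ann. of Math. 70 (1959), 572--615.

\bibitem{NDS} J.~Nie, J.~Demmel and B.~Sturmfels, \emph{Minimizing polynomials via sum of squares over the gradient ideal}, Math. Program. 106 (2006), 587--606.

\bibitem{Poh} S.~I.~Pohozaev, \emph{Eigenfunctions of the equation $\Delta u+\lambda f(u)=0$}, Soviet Math. Dokl. 6 (1965), 1408--1411.

\bibitem{PS} P.~Pucci and J.~Serrin, \emph{A general variational identity}, Indiana Univ. Math. J. 35 (1986), 681--703.

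\bibitem{Put} M.~Putinar, \emph{Positive polynomials on compact semi-algebraic sets}, Indiana Univ. Math. J. 42 (1993), 969--984.

\bibitem{SH} C.~W.~Scherer and C.~W.~J.~Hol, \emph{Matrix sum-of-squares relaxations for robust semi-definite programs}, Math. Program. 107 (2006), 189--211.

\bibitem{Sim} L.~Simon, \emph{Schauder estimates by scaling}, Calc. Var. Partial Differential Equations 5 (1997), 391--407.

\bibitem{Tem} R.~Temam, \emph{Navier--Stokes equations: theory and numerical analysis}, North-Holland, 1977.

\bibitem{VAP} G.~Valmorbida, M.~Ahmadi and A.~Papachristodoulou, \emph{Stability analysis for a class of partial differential equations via semidefinite programming}, IEEE Trans. Automat. Control 61 (2016), 1649--1654.

\end{thebibliography}

\end{document}
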